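\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\let\oldendproof\endproof
\def\endproof{\qed\oldendproof}

\begin{document}

\title{Zonotopes and Support Vector Machines\\ Without Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bern and Eppstein showed that a soft margin Support Vector Machine (SVM) can be trained exactly in time near linear in the number of training vectors and polynomial in their dimension and precision. We give an elementary, self-contained proof, in which one loop of rational row operations replaces their two nested ellipsoid methods. The same loop yields their theorem on intersections of zonotopes.
\end{abstract}

\section{Introduction}

A Support Vector Machine (SVM) takes $n$ points in $\R^d$, each labeled positive or negative, and chooses a hyperplane to tell the two classes apart. The {\it soft margin\/} SVM guards against outliers by allowing no point a weight above a threshold $\mu$. Geometrically, it shrinks the convex hull of each class to a {\it reduced convex hull\/} and finds a shortest segment between the two~\cite{BB,CB}. Equivalently, it finds the point nearest the origin in the polytope $P$ of differences between the two reduced hulls.

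The natural quadratic program for this task has $n$ variables. Bern and Eppstein~\cite[Theorem~1]{BE} proved that $n\cdot{\rm poly}(d,L,\log n)$ arithmetic operations nevertheless suffice, where $L$ is the input precision. They start from a greedy rule that optimizes linear functions over $P$. The equivalence of optimization and separation~\cite{GLS,Schrijver}, itself an ellipsoid method, turns this rule into a separation routine. A second ellipsoid method, for exact quadratic programming~\cite{KTK}, then calls that routine. The deduction is brief, but the cited theorems contain polarity, volume estimates, finite-precision ellipsoids, a treatment of polytopes with empty interior, and the recovery of exact answers.

Later work offers other routes. First-order methods are near linear in $n$, but need time polynomial in $1/\epsilon$ to reach error $\epsilon$~\cite{JHL,MPVW}, so they do not give the theorem. The most direct route we know in the literature runs one ellipsoid method on a dual problem and then weights its cuts to obtain a primal point. Such weights are due to Burrell and Todd~\cite{BT} and to Nemirovski, Onn, and Rothblum~\cite{NOR}. They are combined with linear optimization oracles by Cox, Juditsky, and Nemirovski~\cite{CJN} and by Halbey, Welzel, and Pokutta~\cite{HWP}. This route removes the nesting. It still needs the ellipsoid analysis, a separate construction of the weights, and control of rounding errors in both. For exact linear programming with oracles see also~\cite{DVZ}.

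In this paper we prove the theorem from scratch. We keep $d+1$ affine functions that sum to $1$, and in each round we mix one greedy answer into them so that their determinant grows. A large determinant forces a large total weight on the greedy answers. Because the sum is still $1$, the weighted average of those answers must be nearly optimal, and a few projections make it exact. We rely only on standard linear algebra: Gram determinants, Hadamard's inequality, and the solution of rational linear systems in polynomial time.

The individual tools are old. The update is a form of the simplices method of Yamnitsky and Levin~\cite{YL}, who already wrote each facet as a nonnegative combination of constraints. Bartels~\cite{Bartels} showed that their method can produce exponentially long numbers, and repaired it by rounding. Our averaging follows~\cite{CJN,NOR}, and the final projections are Wolfe's minor cycle~\cite{Wolfe}. Our contribution is an arrangement in which one identity supplies the weights, absorbs the rounding, and leads directly to the bound on the number of rounds.

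\section{SVM Formulations}

We keep the notation of~\cite{BE}. Training vector $x_i\in\R^d$ has label $y_i=\pm1$, and $I_+$ and $I_-$ index the two classes. Coordinates are integers of at most $L$ bits, and $\mu$ is a fraction whose denominator $s$ has $O(L+\log n)$ bits. (This fixed-point model is implicit in the estimate of vertex lengths in~\cite{BE}. For a longer $\mu$, count its length in $L$.)

Write $v(\alpha)=\sum_i y_i\alpha_ix_i$. The problem solved in~\cite{BE} is
\begin{equation}\label{dual}
\min_\alpha\ \norm{v(\alpha)}^2\quad\text{subject to}\quad
0\le\alpha_i\le\mu,\quad \sum_{i\in I_+}\alpha_i=\sum_{i\in I_-}\alpha_i=1 .
\end{equation}
It is feasible exactly when each class has at least $1/\mu$ points, which we assume. The classifier itself is a solution of the companion problem~\cite{BB}
\begin{equation}\label{primal}
\begin{gathered}
\min_{w,\,b_+,\,b_-,\,\xi}\ \tfrac12\norm w^2-(b_+-b_-)+\mu\sum_i\xi_i
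\quad\text{subject to}\quad \xi_i\ge0,\\
w\cdot x_i\ge b_+-\xi_i\ \text{ for } i\in I_+,\qquad
w\cdot x_i\le b_-+\xi_i\ \text{ for } i\in I_-,
\end{gathered}
\end{equation}
with $w\cdot x=(b_++b_-)/2$ as the usual decision boundary. We shall solve both problems exactly. Given feasible solutions of the two, multiply the constraint on $x_i$ by $y_i\alpha_i$ and add. The result is
\begin{equation}\label{weak}
w\cdot v(\alpha)\ \ge\ b_+-b_--\sum_i\alpha_i\xi_i\ \ge\ b_+-b_--\mu\sum_i\xi_i .
\end{equation}

\section{Reduced Convex Hulls and Nearest Points}

As $\alpha$ ranges over the feasible set of~(\ref{dual}), the sums $\sum_{i\in I_\pm}\alpha_ix_i$ trace out the reduced convex hulls $H_{\pm\mu}$, and $v(\alpha)$ traces out $P=H_{+\mu}-H_{-\mu}$. For any polytope $P$ under discussion, $q$ denotes its unique point nearest the origin. Recall that $q\cdot p\ge\norm q^2$ for all $p\in P$.

The first lemma is the greedy rule of~\cite{BE,Keerthi}, which we prove again. It also shows that $q$ determines the classifier.

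\begin{lemma}\label{greedy}
Given $w$, with $O(nd+n\log n)$ arithmetic operations we can find a feasible $\alpha$, with $s\alpha$ integral, such that $v(\alpha)$ minimizes $w\cdot p$ over $p\in P$. If $w=q$, the same computation solves~(\ref{primal}).
\end{lemma}

\begin{proof}
Hand out one unit of weight to the positive points in increasing order of $w\cdot x_i$, giving each the smaller of $\mu$ and what remains. Let $b_+$ be the value of $w\cdot x_i$ at the last point to receive weight. Treat the negative points likewise, in decreasing order, to define $b_-$. Take each $\xi_i$ as small as the constraints of~(\ref{primal}) permit. If $\alpha_i>0$ then the constraint on $x_i$ is tight, and if $\xi_i>0$ then $\alpha_i=\mu$. So this $\alpha$ attains equality in~(\ref{weak}), and is a minimizer.

By~(\ref{weak}), every feasible solution of~(\ref{primal}) has value at least $\frac12\norm w^2-w\cdot q\ge-\frac12\norm q^2$. For $w=q$ the solution just built has value $\frac12\norm q^2-\min_{p\in P}q\cdot p=-\frac12\norm q^2$.
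\end{proof}

Each vertex of $P$ is the only minimizer in some direction, so $sP$ has integer vertices. For such polytopes, a good enough approximation to $q$ can be made exact.

\begin{lemma}\label{exact}
Let $P\subset\R^d$ be a polytope with integer vertices of norm at most $R$, where $R\ge1$, and let $\epsilon=(2R)^{-4d}$. Suppose we are given integer points $p_1,\dots,p_T\in P$ and a rational convex combination $z=\sum_t c_tp_t$ with $\norm z^2<\norm q^2+\epsilon$. Then in polynomial time we can write $q$ as a convex combination of the $p_t$.
\end{lemma}

\begin{proof}
Call a point of $P$ a {\it foot\/} if it is the projection of the origin onto a flat spanned by integer points of $P$. The point $q$ is a foot: take the flat spanned by the smallest face containing it. If affinely independent integer points $r_0,\dots,r_k\in P$ span the flat, the squared norm of the foot is
\[
{\rm Gram}(r_0,\,r_1-r_0,\dots,r_k-r_0)\,\big/\,{\rm Gram}(r_1-r_0,\dots,r_k-r_0).
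\]
Both Gram determinants are integers, and the second is at most $(2R)^{2d}$. Unequal fractions of this kind differ by at least $\epsilon$. Hence the only foot of norm at most $\norm z$ is $q$.

To reach such a foot, project the origin onto the flat spanned by the $p_t$ with $c_t>0$. Write the projection as an affine combination $\sum_t a_tp_t$ of these points. If all $a_t\ge0$, it is a foot and we are done. Otherwise slide $c$ toward $a$ until a positive weight $c_k$ first drops to zero, and repeat. The norm of $z$ never increases, and there are at most $T$ passes.

Each $a$ solves a linear system formed from the $p_t$ alone, so it has polynomial length. The new weights are proportional to $c_ka-a_kc$. With $c$ and $a$ scaled to integer vectors, a pass therefore lengthens the entries of $c$ by at most the length of $a$ plus one bit.
\end{proof}

\section{Determinant-Based Algorithms}

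A {\it frame\/} is a basis $f_0,\dots,f_d$ of the affine functions on $\R^d$ with $\sum_if_i=1$. In other words, it is the list of barycentric coordinates of a simplex. Its {\it center\/} is the point where every $f_i$ equals $1/(d+1)$. The next lemma is our version of the Yamnitsky--Levin step.

\begin{lemma}\label{step}
Let $h$ be a nonzero affine function that vanishes at the center of a frame $f$. We can compute a frame $f'=Mf$ such that each $f'_i$ is a nonnegative combination of $h,f_0,\dots,f_d$, and $\det M\ge\exp(1/(16d^3))$. The entries of $M$ are multiples of $1/(8d^4)$ in $[-2,2]$.
\end{lemma}

\begin{proof}
Write $h=\sum_i\lambda_if_i$. Evaluating at the center gives $\sum_i\lambda_i=0$. Scale $h$ by a positive factor so that its largest coefficient, say $\lambda_j$, equals $\delta=1/(4d^3)$. Round each $\lambda_i$ up to a multiple $a_i$ of $\delta/(2d)$. Then
\[
-d\delta\le\lambda_i\le a_i\le\delta,\qquad \sum_{i\ne j}a_i\le-\delta+\delta/2=-\delta/2 .
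\]
Set $f'_i=(1-a_i)f_i$ for $i\ne j$, and
\begin{equation}\label{update}
f'_j\ =\ f_j+\sum_{i\ne j}a_if_i\ =\ h+(1-\delta)f_j+\sum_{i\ne j}(a_i-\lambda_i)f_i .
\end{equation}
The first expression shows that $\sum_if'_i=1$ and that $M$ has entries of the stated form. The second has nonnegative coefficients. With index $j$ placed last, $M$ is triangular, so $\det M=\prod_{i\ne j}(1-a_i)$. Since $\ln(1-a)\ge-a-a^2$ for $|a|\le1/2$,
\[
\ln\det M\ \ge\ \delta/2-d(d\delta)^2\ =\ \delta/4 .
\]
In particular $f'$ is again a basis.
\end{proof}

An {\it oracle\/} for a polytope $P$ with integer vertices takes a rational vector $u$ and returns an integer point $p\in P$ minimizing $u\cdot p$ over $P$. We place no condition on the dimension of $P$.

\begin{lemma}\label{nearest}
Let $B$ be a positive integer, and let $P\subseteq[-B,B]^d$ be a polytope with integer vertices, given by an oracle. We can compute $q$, as a convex combination of oracle answers, with $O(d^5\log(2dB))$ calls. The lengths of the queries and the remaining running time are polynomial in $d$ and $\log B$.
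\end{lemma}

\begin{proof}
Let $R=2dB$ and $\epsilon=(2R)^{-4d}$. Let $S$ be the simplex whose vertices are $(-B,\dots,-B)$ and the $d$ points obtained from it by adding $R$ to one coordinate. Then $S$ contains $P$, and its points have norm at most $R$. Start with the frame $f$ of barycentric coordinates of $S$.

In round $t$, call the oracle on the center $u$ of $f$, and let $p_t$ be the answer. If $p_t=u$, then $u\in P$ and $u\cdot q\ge\norm u^2$, so $p_t=q$ and we are finished. Otherwise update $f$ by Lemma~\ref{step}, using
\[
h_t(x)=(p_t-u)\cdot(x-u).
\]
Each $f_i$ remains a nonnegative combination of the $h_t$ and the initial functions, and the latter are nonnegative on $S$. Recording the coefficient $c_{it}\ge0$ of $h_t$ in $f_i$, we thus have
\begin{equation}\label{invariant}
f_i\ \ge\ \sum_t c_{it}h_t\qquad\text{on } S.
\end{equation}
Stop as soon as the total weight $W=\sum_{i,t}c_{it}$ exceeds $2/\epsilon$, and pass the average $z=\sum_{i,t}c_{it}p_t/W$ to Lemma~\ref{exact}.

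{\it Correctness.} Since $u\cdot p_t\le u\cdot q$, every $x\in\R^d$ satisfies
\begin{equation}\label{cut}
h_t(x)\ \ge\ p_t\cdot x-u\cdot x-u\cdot q+\norm u^2\ \ge\ p_t\cdot x-\tfrac12\norm x^2-\tfrac12\norm q^2 ,
\end{equation}
where the last step discards $\frac12\norm{u-x}^2+\frac12\norm{u-q}^2$. Evaluate~(\ref{invariant}) and~(\ref{cut}) at the point $z\in P$:
\[
1=\sum_if_i(z)\ \ge\ \sum_{i,t}c_{it}h_t(z)\ \ge\ \frac W2\bigl(\norm z^2-\norm q^2\bigr).
\]
So $\norm z^2<\norm q^2+\epsilon$, as Lemma~\ref{exact} requires.

{\it Number of rounds.} Let $F$ be the matrix whose $i$th row lists the values of $f_i$ at the vertices of $S$. It starts as the identity, and each round replaces it by $MF$. By~(\ref{cut}), $h_t\ge-2R^2$ on $S$. So by~(\ref{invariant}), the negative entries in a column of $F$ have total magnitude at most $2R^2W$. The column sums to $1$, and hence has $\ell_1$ norm at most $1+4R^2W$. After $T$ rounds, Lemma~\ref{step} and Hadamard's inequality give
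\[
\exp\bigl(T/(16d^3)\bigr)\ \le\ \det F\ \le\ (1+4R^2W)^{d+1}.
\]
Therefore $W$ exceeds $2/\epsilon$ within $O(d^5\log R)$ rounds.

{\it Lengths of numbers.} By the form of $M$, the matrix $(8d^4)^TF$ has integer entries of $O(T\log(2d))$ bits. In each round $u$ and the $\lambda_i$ are obtained from $F$, $B$, and $p_t$ by solving two linear systems. So they, and the coefficients of that round's combinations, have polynomial length. The $c_{it}$ are entries of a product of $T$ polynomial-size matrices formed from those coefficients, so they too have polynomial length.
\end{proof}

We can now prove the main theorem of~\cite{BE}.

\begin{theorem}\label{main}
For $n$ explicit feature vectors in $\R^d$ and $1/n\le\mu\le1$, exact solutions of the soft margin problems~(\ref{dual}) and~(\ref{primal}) can be computed in polynomial time, using $n\cdot{\rm poly}(d,L,\log n)$ arithmetic operations.
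\end{theorem}

\begin{proof}
Apply Lemma~\ref{nearest} to $s(H_{+\mu}-H_{-\mu})$, with $B=s2^{L+1}$ and with Lemma~\ref{greedy} as the oracle. There are $O(d^5(L+\log(nd)))$ calls, each costing $O(nd+n\log n)$ operations. We obtain $sq$ as a convex combination of oracle answers $s\,v(\alpha)$. The same combination of the vectors $\alpha$ solves~(\ref{dual}). One more use of Lemma~\ref{greedy}, with $w=q$, solves~(\ref{primal}).
\end{proof}

We turn to the other results of~\cite{BE}, which concern {\it zonotopes\/}, that is, Minkowski sums of line segments. Here we quote one further fact. Given a rational $\rho$ and a positive integer $D$, at most one fraction with denominator at most $D$ lies at distance less than $1/(2D^2)$ from $\rho$, and continued fractions find it in polynomial time~\cite[Chapter~6]{Schrijver}.

\begin{theorem}\label{zono}
Suppose zonotopes $Z_1,Z_2\subset\R^d$ are generated by $n$ segments in all, and that the endpoints and a vector $w$ have $L$-bit integer coordinates. In polynomial time, with $n\cdot{\rm poly}(d,L,\log n)$ arithmetic operations, we can maximize $w\cdot x$ over $Z_1\cap Z_2$ or report that this set is empty.
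\end{theorem}

\begin{proof}
The number $K=nd4^L$ bounds $|w\cdot x|$ on $Z_1$. The set
\[
Q=\{\,(x-x',\ w\cdot x-r)\mid x\in Z_1,\ x'\in Z_2,\ 0\le r\le2K\,\}
\]
is a sum of $n+1$ segments with integer endpoints. Choosing the better endpoint of each segment gives an oracle with $O(nd)$ operations. For $\tau\in[-K,K]$, we have $(0,\tau)\in Q$ exactly when some $x\in Z_1\cap Z_2$ has $w\cdot x\ge\tau$. For a fraction $\tau=a/m$, Lemma~\ref{nearest} applied to $mQ-(0,a)$ decides this, and its convex combination supplies such an $x$ if there is one. The test at $\tau=-K$ detects emptiness.

Parametrize each segment by $[0,1]$. The maximization becomes a linear program over a unit cube with $d$ integer equations, so by Cramer's rule its value $\tau^*$ has denominator at most $D=(d2^{L+1})^d$. Bisection with $O(\log(KD))$ tests, followed by continued fractions, finds $\tau^*$. A last test at $\tau^*$ finds a maximizer.
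\end{proof}

\begin{corollary}
The zero-margin value of $\mu$, at which $H_{+\mu}$ and $H_{-\mu}$ first meet, can be computed within the same bounds.
\end{corollary}

\begin{proof}
We use the reduction of~\cite{BE}. For each class, form the zonotope generated by the segments from $0$ to $(x_i,1)$. Use Theorem~\ref{zono} to find the greatest last coordinate $\tau^*$ of a common point. If $\alpha$ is feasible for~(\ref{dual}) and $v(\alpha)=0$, the coefficients $\alpha/\mu$ give a common point, so $\tau^*\ge1/\mu$. Conversely, if $\tau^*\ge1/\mu$, dividing the coefficients of the highest common point by $\tau^*$ gives such an $\alpha$. The answer is therefore $1/\tau^*$. If $\tau^*=0$, the hulls never meet.
\end{proof}

\section{Discussion and Conclusions}

Three features keep the proof of Theorem~\ref{main} short. First, inequality~(\ref{cut}) holds wherever the center $u$ lies, even outside $S$. We never test membership or solve a separation problem, and there is only one kind of cut. Second, the determinant is compared with the total weight $W$, and no volume of a target set is needed. Flat polytopes, ties among training vectors, and intersecting reduced hulls (where $q=0$) require no special treatment. Third, rounding upward turns every rounding error into a nonnegative term of~(\ref{update}). The invariant~(\ref{invariant}) holds exactly, so there is no accumulated error to estimate.

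We have made no effort to optimize the exponent of $d$, and a single ellipsoid run would make fewer oracle calls. Like the original algorithm, ours is of theoretical interest. Its number of rounds depends on $L$, so it does not answer Bern and Eppstein's question about strongly polynomial quadratic programming over zonotopes.

\begin{thebibliography}{99}

\bibitem{Bartels} S.~G. Bartels. The complexity of Yamnitsky and Levin's simplices algorithm. Technical Report 478-1995, TU Berlin, 1995.

\bibitem{BB} K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers. {\it Proc. 17th Int. Conf. Machine Learning}, 2000.

\bibitem{BE} M.~Bern and D.~Eppstein. Optimization over zonotopes and training support vector machines. arXiv:cs/0105017, 2001.

\bibitem{BT} B.~P. Burrell and M.~J. Todd. The ellipsoid method generates dual variables. {\it Math. Oper. Res.} 10, 1985.

\bibitem{CJN} B.~Cox, A.~Juditsky, and A.~Nemirovski. Dual subgradient algorithms for large-scale nonsmooth learning problems. {\it Math. Programming} 148, 2014.

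\bibitem{CB} D.~J. Crisp and C.~J.~C. Burges. A geometric interpretation of $\nu$-SVM classifiers. {\it Advances in Neural Information Processing Systems} 12, 1999.

\bibitem{DVZ} D.~Dadush, L.~A. V\'egh, and G.~Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820. Preliminary version in {\it Proc. SODA}, 2022.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. {\it Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HWP} J.~Halbey, K.~Welzel, and S.~Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

\bibitem{JHL} Y.~Jin, L.~Huang, and J.~Li. SVM via saddle point optimization: new bounds and distributed algorithms. arXiv:1705.07252, 2017.

\bibitem{Keerthi} S.~S. Keerthi, S.~K. Shevade, C.~Bhattacharyya, and K.~R.~K. Murthy. A fast iterative nearest point algorithm for support vector machine classifier design. {\it IEEE Trans. Neural Networks} 11, 2000.

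\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. Polynomial solvability of convex quadratic programming. {\it Soviet Math. Doklady} 20, 1979.

\bibitem{MPVW} V.~Mirrokni, R.~Paes Leme, A.~Vladu, and S.~C. Wong. Tight bounds for approximate Carath\'eodory and beyond. arXiv:1512.08602, 2015.

\bibitem{NOR} A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. {\it Math. Oper. Res.} 35, 2010.

\bibitem{Schrijver} A.~Schrijver. {\it Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Wolfe} P.~Wolfe. Finding the nearest point in a polytope. {\it Math. Programming} 11, 1976.

\bibitem{YL} B.~Yamnitsky and L.~A. Levin. An old linear programming algorithm runs in polynomial time. {\it Proc. 23rd IEEE Symp. Foundations of Computer Science}, 1982.

\end{thebibliography}

\end{document}
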